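\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dive}{div}
\numberwithin{equation}{section}

\title{An exact optimality system for the control of an evolution equation with non-smooth dissipation}
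\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal control of a viscous evolution equation whose dissipation contains the $L^1$-norm of the velocity. We derive an explicit optimality system that is equivalent to Bouligand stationarity, in every dimension and without assumptions on the active sets. It contains the complementarity conditions left open by Geiger and Wachsmuth, and a further equation on the interface where the velocity changes sign. This equation remains necessary under arbitrary closed convex control constraints. For a class of constraints that includes box constraints and controls on subdomains, local minimizers are moreover M-stationary, and the M-stationary multipliers characterize Bouligand stationarity.
\end{abstract}

{\small
\noindent{\bf Keywords:} optimal control, non-smooth dissipation, strong stationarity, M-stationarity.

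\noindent{\bf AMS subject classification:} 49K20, 49J40, 49J52, 90C33.
}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, $I:=(0,T)$, and $\sigma>0$. This paper concerns the control of the evolution generated by the dissipation and the energy
\[
\mathcal D(v)=\int_\Omega |v|+\frac\sigma2|\nabla v|^2\dd x,\qquad
\mathcal E(z,g)=\int_\Omega \frac12|\nabla z|^2-zg\dd x .
\]
The state $z$ vanishes on $\partial\Omega$ and is determined by the control $g$ through
\begin{equation}\label{state}
\lambda:=g+\Delta z+\sigma\Delta\dot z\in\partial|\dot z|\quad\text{a.e.\ in }I\times\Omega,\qquad z(0)=0 .
\end{equation}

Geiger and Wachsmuth \cite{GW} treated this problem by smoothing, following the work \cite{SWW} on the case $\sigma=0$. Their main result \cite[Theorem 5.10]{GW} provides adjoint variables $\xi,q$ such that $q$ vanishes weakly on $\{\dot z\ne0\}$ and $\langle q,\xi\rangle\ge0$. Their formal computation also predicts $\xi=0$ on $\{|\lambda|<1\}$, and signs for $\xi$ and $q$ on the biactive set $\{\dot z=0,\ |\lambda|=1\}$. They obtained the first prediction under an extra convergence assumption and left the general case open.

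We recall what is known about stronger conditions. A multiplier system equivalent to Bouligand (B-) stationarity is called a strong stationarity system. The classical way to derive one is due to Mignot \cite{Mi} and Haraux \cite{Hx}. It rests on polyhedricity, which fails here \cite{CW}. For the elliptic variational inequality underlying \eqref{state}, De los Reyes and Meyer \cite{DM} assume that $\lambda$ is continuous and that the active set is regular. Christof and Meyer \cite{CM} allow sign changes and found that a surface integral then enters the directional derivative. They need structural assumptions on the solution and its zero set, see also \cite{Ch,CMST}. For viscous evolutions, Betz \cite{B1,B2} proves an abstract strong stationarity theorem in which directional differentiability of the elliptic solution map is a hypothesis. A scalar rate-independent problem is treated in \cite{BC}. Under control constraints one aims at M-stationarity instead. It is studied in \cite{Wa} for the obstacle problem and in \cite{HW} for complementarity problems in Lebesgue spaces. None of these results applies to a general minimizer of the present problem.

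We prove the following.
\begin{enumerate}
\item Without control constraints, B-stationarity is equivalent to an explicit system (Theorem \ref{main}, the main result). The system contains all the formal conditions of \cite{GW} and the \emph{interface condition}
\begin{equation}\label{interface}
q\,\nabla\dot z=\xi\,\nabla\lambda ,
\end{equation}
which does not follow from them.
\item Under any closed convex control constraint, local minimizers satisfy \eqref{interface} and $\xi=0$ on $\{|\lambda|<1\}$ (Theorem \ref{general}). No differentiability of the solution operator at the minimizer is needed.
\item If in addition $|g|$ has a majorant in $L^1(I,H^1(\Omega))$, then there are M-stationary multipliers, and they characterize B-stationarity (Theorem \ref{Mthm}).
\end{enumerate}
Section \ref{sec:lin} linearizes the state equation. This has to be done for unbounded data, since optimal controls are only known to be of class $H^1$ in space. Section \ref{sec:opt} contains the optimality systems. We compare them with \cite{GW} in Remark \ref{compare}.

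\subsubsection*{Notation and function spaces}

We set $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$, with $(v,\varphi)_V=\int_\Omega\nabla v\cdot\nabla\varphi\dd x$. The subscript $\star$ indicates the initial value zero. We use the Hilbert spaces
\[
U:=H^1_\star(I,H),\qquad X:=L^2(I,V^*),\qquad X^*=L^2(I,V).
\]
The embedding $U\hookrightarrow X$ is dense and compact. All dual pairings are written $\langle\cdot,\cdot\rangle$. The mean of $v$ over a ball $B$ is $v_B$, and $v^\pm:=\max(\pm v,0)$.

Capacity refers to $H^1(\R^d)$, and q.e.\ means up to a set of capacity zero. Functions in $H^1_{\rm loc}$ are identified with quasi-continuous Borel representatives. We use the following standard facts, see \cite[Chapters 2 and 6]{AH} and \cite[Section 6.4]{BS} for (C1)--(C4).
\begin{itemize}
\item[(C1)] A convergent sequence in $V$ has a q.e.\ convergent subsequence. Inequalities between $H^1$-functions that hold a.e.\ in $\Omega$ hold q.e. Also $\capa\{v\ge1\}\le\|v\|_{H^1(\R^d)}^2$.
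\item[(C2)] A nonnegative $\mu\in V^*$ is a Radon measure that vanishes on sets of capacity zero. It satisfies $V\subset L^1(\mu)$ and $\langle\mu,v\rangle=\int v\dd\mu$.
\item[(C3)] If $v\in H^1(\R^d)$, then $v_{B_r(x)}\to v(x)$ as $r\searrow0$, uniformly outside open sets of arbitrarily small capacity.
\item[(C4)] For a finite measure $\mu\ge0$, the potential $\mathcal G\mu(x):=\int_0^1r^{1-d}\mu(B_r(x))\dd r$ satisfies $\capa\{\mathcal G\mu>\tau\}\le C\mu(\R^d)/\tau$ for all $\tau>0$.
\item[(C5)] Let $\varphi,\omega\in V$ be nonnegative with $\varphi=0$ q.e.\ on $\{\omega=0\}$. Then there are $c_j>0$ and $\varphi_j\to\varphi$ in $V$ with $0\le\varphi_j\le\min(\varphi,c_j\omega)$.
\end{itemize}
For (C5), one may assume by truncation and scaling that $\varphi\le1$ has compact support. Choose an open set $E$ of small capacity off which $\varphi,\omega$ are continuous and $\omega=0$ implies $\varphi=0$. Choose $e\ge0$, small in $H^1$, with $e\ge1$ on $E$. Then $(\varphi-e-\eps)^+$ approximates $\varphi$ and vanishes outside a compact set on which $\omega$ has a positive minimum.

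\section{The non-smooth optimal control problem}

For $f\in V^*$ let $w=\cT(f)$ be the minimizer of $\mathcal D-\langle f,\cdot\rangle$ in $V$. It is characterized by $f+\sigma\Delta w\in\partial|w|$, where the inclusion may be read pointwise a.e.\ \cite[Lemma 2.2]{GW}. The map $\cT:V^*\to V$ is Lipschitz with constant $1/\sigma$, and \eqref{state} is the ordinary differential equation
\[
\dot z=\cT(g+\Delta z),\qquad z(0)=0.
\]
Hence \eqref{state} has a Lipschitz continuous solution operator $\cS:X\to H^1_\star(I,V)$. Moreover,
\begin{equation}\label{duhamel}
\Delta z(t)=\frac1\sigma\int_0^te^{(s-t)/\sigma}\bigl(\lambda(s)-g(s)\bigr)\dd s,
\end{equation}
so $\Delta z\in H^1(I,H)$ if $g\in U$.

As in \cite{GW}, let $j_1:L^2(I,V)\to\R$ and $j_2:V\to\R$ be continuously Fr\'echet differentiable and bounded from below. Then $F(g):=j_1(\cS(g))+j_2(\cS(g)(T))$ is locally Lipschitz on $X$. For a nonempty closed convex set $G\subset U$ we consider
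\begin{equation}\label{P}\tag{P}
\min_{g\in G}\ J(g):=F(g)+\tfrac12\|g\|_U^2 .
\end{equation}
The problem of \cite{GW} is the case $G=U$.

\begin{definition}
A control $\bar g\in G$ is \emph{B-stationary} if
\[
\liminf_{s\searrow0}\frac{J(\bar g+s(g-\bar g))-J(\bar g)}{s}\ge0\qquad\forall g\in G.
\]
A control $g\in U$ is \emph{dominated} if $|g|\le\Psi$ a.e.\ for some $\Psi\in L^1(I,H^1(\Omega))$.
\end{definition}

Local minimizers are B-stationary. For a dominated control, \eqref{state} and \eqref{duhamel} give
\begin{equation}\label{major}
\sigma|\Delta\dot z(t)|\le2+\Psi(t)+\frac1\sigma\int_0^T\Psi(s)\dd s\ \in H^1(\Omega)\qquad\text{for a.a.\ }t.
\end{equation}

If $v\in V$ and $\Delta v\in H$, then $v\in H^2_{\rm loc}(\Omega)$, so $\nabla v$ and $\Delta v$ vanish a.e.\ on $\{v=0\}$. For such $v$, Kato's inequality states that $\sgn(v)\Delta v\le\Delta|v|$ in $V^*$ and $\int_\Omega\sgn(v)\Delta v\dd x\le0$. It yields the following classical estimates, cf.\ \cite{BrS}.

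\begin{lemma}\label{kato}
Let $f_i\in H$, $w_i=\cT(f_i)$, and $\lambda_i=f_i+\sigma\Delta w_i$ for $i=1,2$. Then
\[
|\lambda_1-\lambda_2|\le|f_1-f_2|+\sigma\Delta|w_1-w_2|\ \text{ in }V^*,\qquad
\|\lambda_1-\lambda_2\|_{L^1(\Omega)}\le\|f_1-f_2\|_{L^1(\Omega)}.
\]
\end{lemma}
\begin{proof}
Let $v=w_1-w_2$. We have $|\lambda_1-\lambda_2|\le|f_1-f_2|+\sigma\sgn(v)\Delta v$ a.e. On $\{v\ne0\}$ this follows from the monotonicity of $\partial|\cdot|$, and on $\{v=0\}$ from $\Delta v=0$. Now apply Kato's inequality.
\end{proof}

\section{The linearized state equation}\label{sec:lin}

Up to Corollary \ref{ibp} we fix $f\in H$, $w=\cT(f)$, and $\lambda=f+\sigma\Delta w$.

\subsection{Active sets and the interface measure}\label{sec:sets}

Since $w\in H^2_{\rm loc}(\Omega)$, the set
\[
Z:=\{w=0,\ \nabla w=0\}
\]
is defined up to capacity zero. It differs from $\{w=0\}$ by a Lebesgue null set. Summing small multiples of cut-offs of $|w|+|\nabla w|$, we find $0\le\omega_0\in V$ with $\{\omega_0=0\}=Z$.

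Let $V_\pm$ be the closed cone of all $0\le\varphi\in V$ that vanish a.e.\ on $\{\lambda\ne\pm1\}$. Let $\omega_\pm\in V_\pm$ be the sum of a dense sequence of $V_\pm$ with small positive weights, and set
\[
O_\pm:=\{\omega_\pm>0\},\qquad A:=Z\setminus(O_+\cup O_-).
\]
By (C1), every element of $V_\pm$ vanishes q.e.\ outside $O_\pm$. Up to capacity zero, the sets $O_\pm$ are therefore independent of the choices made, and they are disjoint. The set $A$ is the strongly active set, and $Z\cap O_\pm$ are the biactive sets.

We have $\nabla|w|=\lambda\nabla w$. By Kato's inequality,
\[
\nu:=\Delta|w|-\lambda\Delta w=\dive(\lambda\nabla w)-\lambda\Delta w\in V^*
\]
is a nonnegative measure. Integration by parts gives $\langle\nu,|w|\rangle=\langle\nu,\omega_\pm\rangle=0$. Hence the \emph{interface measure}
\[
m:=1_{\{\nabla w\ne0\}}\,|\nabla w|^{-2}\,\nu
\]
vanishes on $\{w\ne0\}\cup Z\cup O_+\cup O_-$. Near a point where $w$ is $C^1$ and $\nabla w\ne0$, the divergence theorem shows that $m$ is $2/|\nabla w|$ times the surface measure of $\{w=0\}$. This is the term found in \cite{CM}.

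By (C1) and (C2), $W:=V\cap L^2(m)$ is a Hilbert space with the inner product
\[
b(v,\varphi):=\sigma(v,\varphi)_V+\int v\varphi\dd m,
\]
and
\[
\cK:=\{v\in W:\ v\le0\text{ q.e.\ on }Z\setminus O_+,\quad v\ge0\text{ q.e.\ on }Z\setminus O_-\}
\]
is a closed convex cone. Let $P$ be the $b$-projection onto $\cK$. Define $R:V^*\to W$ by $b(Rk,\varphi)=\langle k,\varphi\rangle$ for all $\varphi\in W$. Its range is dense, since only $0$ is orthogonal to it. If $\varphi\in W$, the sequence in (C5) converges in $W$ by dominated convergence.

\subsection{Passing to the limit in the difference quotients}

Let $h\in L^\infty(\Omega)$. For $s>0$ put $w_s=\cT(f+sh)$, $\lambda_s=f+sh+\sigma\Delta w_s$, and
\[
v_s:=\frac{w_s-w}s,\qquad\eta_s:=\frac{\lambda_s-\lambda}s=h+\sigma\Delta v_s .
\]
The $v_s$ are bounded in $V$, and $\eta_sv_s\ge0$ a.e. We fix a sequence $s\searrow0$ with $v_s\wto v$ in $V$ and put $\eta:=h+\sigma\Delta v$. Lemma \ref{kato} gives
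\begin{equation}\label{etabound}
|\eta_s|\le|h|+\sigma\Delta|v_s|,\qquad\text{hence}\qquad\int_\Omega|\eta_s\varphi|\dd x\le C\|\varphi\|_V\quad\forall\varphi\in V.
\end{equation}
By the maximum principle, $v_s$ is bounded in $L^\infty(\Omega)$. Also $\lambda_s\to\lambda$ in $L^1_{\rm loc}(\Omega)$. After passing to a subsequence, $v_s\to v$ and $\lambda_s\to\lambda$ a.e. In the limit we get $\pm\eta\le|h|+\sigma\Delta|v|$. So $\eta$ is the difference of two nonnegative elements of $V^*$, and (C2) applies to $\eta$ and $|\eta|$.

\begin{lemma}\label{limits}
The limits have the following properties.
\begin{enumerate}
\item[(i)] $\lambda v=|v|$ a.e.\ on $\{w=0\}$. In particular, $|\lambda v|=|v|$ a.e.\ in $\Omega$.
\item[(ii)] $\nabla(\lambda v)=\lambda\nabla v+(\nabla w)\,\eta$ in the sense of distributions.
\item[(iii)] $|\nabla w|^2\eta=v\nu$, and $\eta=vm$ on $\Omega\setminus Z$.
\item[(iv)] $\pm\eta\le0$ on $O_\pm$, and $v\eta\ge0$ on $\Omega$.
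\item[(v)] $\int v^2\dd m\le\liminf\int_\Omega\eta_sv_s\dd x<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_s:=(|w_s|-|w|)/s$. By convexity, $\lambda v_s\le a_s\le\lambda_sv_s$, so $a_s\to\lambda v$ boundedly a.e. On $\{w=0\}$ we have $a_s=|v_s|$, which proves (i).

Since $\nabla a_s=\eta_s\nabla w+\lambda_s\nabla v_s$, every bounded and compactly supported $\Phi\in H^1(\Omega)^d$ satisfies
\begin{equation}\label{inner}
\int_\Omega\eta_s\,\Phi\cdot\nabla w\dd x=-\int_\Omega a_s\dive\Phi+\lambda_s\nabla v_s\cdot\Phi\dd x .
\end{equation}
The right-hand side tends to $-\int_\Omega\lambda\dive(v\Phi)\dd x$. For smooth $\Phi$ we have $\Phi\cdot\nabla w\in V$, and (ii) follows.

Let $\phi\in C_c^\infty(\Omega)$, $\delta>0$, and $\psi:=\phi/(\delta+|\nabla w|^2)$. Then $\psi$, $\psi\,\partial_iw$, and $\psi|\nabla w|^2$ belong to $V\cap L^\infty(\Omega)$. The choice $\Phi=\psi\nabla w$ gives
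\[
\int\psi|\nabla w|^2\dd\eta=-\int_\Omega\lambda\dive(v\psi\nabla w)\dd x=\int\psi v\dd\nu .
\]
Thus $|\nabla w|^2\eta=v\nu$, and $\eta=vm$ on $\{\nabla w\ne0\}$. Where $\eta_s\ne0$ we have $ww_s\le0$, hence $|w|\le s|v_s|$. By \eqref{etabound}, $\langle\eta,\phi w\rangle=0$. So $\eta=0=vm$ on $\{w\ne0\}$, and (iii) is proved.

Now let $0\le\phi\le1$. We have $\pm\eta_s\le0$ a.e.\ on $\{\lambda=\pm1\}$, so $\pm\langle\eta,\phi\omega_\pm\rangle\le0$. Further,
\[
0\le\int_\Omega\eta_sv_s\phi\dd x=\int_\Omega hv_s\phi-\sigma v_s\nabla v_s\cdot\nabla\phi-\sigma\phi|\nabla v_s|^2\dd x,
\]
and weak lower semicontinuity gives $\langle\eta,v\phi\rangle\ge0$. This proves (iv).

Finally, $\Phi=v_s\psi\nabla w$ in \eqref{inner} yields
\[
\int_\Omega\eta_sv_s\dd x\ge\int_\Omega\eta_sv_s\psi|\nabla w|^2\dd x\ \longrightarrow\ -\int_\Omega\lambda\dive(v^2\psi\nabla w)\dd x=\int\frac{\phi v^2}{\delta+|\nabla w|^2}\dd\nu .
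\]
Here $\nabla v_s$ is only multiplied by factors that converge strongly in $L^2$. Letting $\phi\nearrow1$ and $\delta\searrow0$ proves (v).
\end{proof}

\subsection{The degenerate part of the zero set}

It remains to determine the behavior of $v$ on $Z$. Let $\mu:=|\eta|+|\nabla v|^2\dd x$. For balls $B_r(x)\Subset\Omega$ define
\[
N(x,r):=1+r^{-d}\nu(B_r(x)),\qquad\beta(x,r):=r^{2-d}\mu(B_r(x)),\qquad\theta(x,r):=1-|\lambda_{B_r(x)}|.
\]

\begin{lemma}\label{scales}
Let $B_{r_0}(x)\Subset\Omega$ and $K\ge1$, and assume $\int_{B_r(x)}|\Delta w|\dd y\le Kr^d$ for all $r\le r_0$. Then, for $r\le r_0$,
\begin{align}
\theta(x,r)\,|v_{B_r(x)}|&\le C\bigl(\beta(x,r)N(x,r)\bigr)^{1/2},\label{est1}\\
N(x,r/4)&\le C\,\theta(x,r/2)^\gamma N(x,r)+CK,\label{est2}
\end{align}
where $C,\gamma>0$ depend only on $d$ and $\|v\|_{L^\infty}$. If moreover $(\nabla w)_{B_r(x)}\to0$ as $r\searrow0$, then
\begin{equation}\label{est3}
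N(x,r)=O(\log(1/r)).
\end{equation}
\end{lemma}
\begin{proof}
Write $B=B_r(x)$ and $a=\lambda v$. By Lemma \ref{limits}(ii), (iii) and the Cauchy--Schwarz inequality, the total variations of $a$ and $v$ in $B$ are at most
\[
\int_B|\nabla v|\dd y+\int_B|\nabla w|\dd|\eta|\le C\mu(B)^{1/2}\bigl(r^d+\nu(B)\bigr)^{1/2}.
\]
By Poincar\'e's inequality in $BV$, the means of $|a-a_B|$ and $|v-v_B|$ over $B$ are at most $C(\beta N)^{1/2}$. Since $|a|=|v|$, it follows that
\[
|v_B|\le|a_B|+C(\beta N)^{1/2}\le|\lambda_B|\,|v_B|+2C(\beta N)^{1/2}.
\]
This is \eqref{est1}.

For \eqref{est2} we replace $w$ by $r^{-2}w(x+r\,\cdot)$, so that $x=0$ and $r=1$. Write $N=N(0,1)$ and $\theta=\theta(0,1/2)\le1$. By symmetry we may assume $\lambda_{B_{1/2}}\ge0$. Then
\[
|\{w<0\}\cap B_{1/2}|\le\tfrac\theta2|B_{1/2}|,\qquad 2\Delta w^-=\nu+(\lambda-1)\Delta w .
\]
Split $w^-=y_0+y_1$ in $B_1$, with $y_1\in H^1_0(B_1)$ and $y_0\ge0$ harmonic. For $p=1+1/d$, the Green function of the ball gives
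\[
\|y_1\|_{L^p(B_1)}\le C|\Delta w^-|(B_1)\le C(N+K).
\]
We have $y_0=-y_1$ on at least half of $B_{1/2}$. Harnack's inequality therefore gives $y_0\le C(N+K)$ on $B_{1/2}$. By H\"older's inequality,
\[
\|w^-\|_{L^1(B_{1/2})}\le C\theta^{1-1/p}(N+K).
\]
Testing $\nu\le2\Delta w^-+2|\Delta w|$ with a smooth cut-off gives $\nu(B_{1/4})\le C\|w^-\|_{L^1(B_{1/2})}+2K$. This proves \eqref{est2}.

For \eqref{est3}, let $\Gamma$ be the fundamental solution of $\Delta$. In $B_{r_0}(x)$, the gradient $\nabla w$ differs from $\nabla\Gamma*(1_{B_{r_0}(x)}\Delta w)$ by a smooth function. The convolution converges absolutely at $x$, and
\[
r^{-d}\int_{B_r(x)}|\nabla\Gamma(y-y')-\nabla\Gamma(x-y')|\dd y\le C\min\{|x-y'|^{1-d},\,r|x-y'|^{-d}\}.
\]
We integrate against $|\Delta w(y')|$ over dyadic annuli around $x$. This gives a vector $c$ with $r^{-d}\int_{B_r(x)}|\nabla w-c|\dd y=O(r\log(1/r))$, and $c=0$ by assumption. Testing the definition of $\nu$ with a cut-off, we get
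\[
\nu(B_r(x))\le \frac Cr\int_{B_{2r}(x)}|\nabla w|\dd y+\int_{B_{2r}(x)}|\Delta w|\dd y,
\]
and \eqref{est3} follows.
\end{proof}

\begin{lemma}\label{twophase}
If $|\Delta w|\le\Psi$ for some $\Psi\in H^1(\Omega)$, then $v=0$ q.e.\ on $A$.
\end{lemma}
\begin{proof}
Fix an open set $\Omega'\Subset\Omega$ and $\delta>0$. We only use small balls centered in $\Omega'$. So we may restrict $\mu$ to a compact neighborhood of $\overline{\Omega'}$ in $\Omega$, which makes it finite.

\emph{Step 1: a decay property.} By (C3) and (C4), there is an open set $E_1$ with $\capa E_1<\delta$ such that, on $\Omega'\setminus E_1$, the means of $v$, $\Psi$, $\nabla w$ converge uniformly and $\mathcal G\mu<\infty$. Then $v$ is continuous on $\Omega'\setminus E_1$, and Lemma \ref{scales} applies at all points of this set with the same $K$ and $r_0$. On
\[
D:=\{x\in\Omega'\setminus E_1:\ |v(x)|>\delta\}
\]
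we have $|v_{B_r(x)}|\ge\delta/2$ for small $r$, uniformly in $x$. For $r/4\le\rho\le r$ we have $\beta(x,\rho)N(x,\rho)\le C\beta(x,r)N(x,r)$. So \eqref{est1} and \eqref{est2} provide $\kappa,C_0>0$ such that, for all $x\in D$ and all $r$ below a fixed radius,
\begin{equation}\label{decay}
\beta(x,r)N(x,r)\le\kappa\quad\Longrightarrow\quad
\begin{cases}N(x,r/4)\le\frac14N(x,r)+C_0,\\[2pt] \theta(x,\rho)\le\frac12\ \text{ for }r/4\le\rho\le r.\end{cases}
\end{equation}

\emph{Step 2: uniform smallness of $\beta$.} Let $\eps:=\kappa/(4^{d+1}C_0)$. We claim that there is an open set $E\supset E_1$ with $\capa E<2\delta$ such that $\beta(x,r)\le\eps$ for all $x\notin E$ and all $r$ below a fixed radius. Indeed,
\begin{equation}\label{betasum}
\beta(x,r)\le C\int_r^{2r}\rho^{1-d}\mu(B_\rho(x))\dd\rho .
\end{equation}
By (C4), $\beta(\cdot,r)\to0$ q.e., hence $\mu$-a.e. Egorov's theorem gives $\mu=\mu_1+\mu_2$, where $\mu_2$ has arbitrarily small mass and $\mu_1$ is concentrated on a set of uniform convergence. A ball meeting that set lies in a ball of twice the radius centered in it. Thus $r^{2-d}\mu_1(B_r(x))\to0$ uniformly in $x$. By (C4), we have $r^{2-d}\mu_2(B_r(x))\le C\mathcal G\mu_2(x)\le\eps/2$ outside an open set of capacity less than $\delta$. The claim follows.

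\emph{Step 3: a starting radius.} Let $x_0\in(Z\cap D)\setminus E$. For large $k$ put $r_k=4^{-k}$, $N_k=N(x_0,r_k)$, and $\beta_k=\beta(x_0,r_k)$. By \eqref{est3} and \eqref{betasum}, $N_k\le Ck$ and $\sum\beta_k<\infty$. We claim that $N_k\le4C_0$ for infinitely many $k$.

Otherwise, for large $k$, \eqref{decay} gives $N_{k+1}\le N_k/2$ whenever $\beta_kN_k\le\kappa$. In every case $N_{k+1}\le4^dN_k$. An index $k\in[n,2n)$ with $\beta_kN_k>\kappa$ satisfies $\beta_k>\kappa/(2Cn)$, so there are only $o(n)$ such indices. Therefore $1\le N_{2n}\le Cn\,2^{-n+o(n)}$, which is impossible.

\emph{Step 4: $\lambda$ is constant near $x_0$ outside $E$.} Fix a large $k$ with $N_k\le4C_0$. Let $B'\subset\Omega'\cap B_{r_{k+1}}(x_0)$ be a ball around $x_0$ so small that $B'\setminus E\subset D$. For $x\in B'\setminus E$ we have $N(x,r_{k+1})\le4^{d+1}C_0$. By Step 2, \eqref{decay}, and induction, the same bound holds for $N(x,r_j)$ for all $j>k$, and
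\[
|\lambda_{B_r(x)}|\ge\tfrac12\qquad\text{for }0<r\le r_{k+1}.
\]
These means are continuous in $r$, so their sign does not depend on $r$. For $r=r_{k+1}$ they are continuous in $x$, so after shrinking $B'$ the sign does not depend on $x$ either. Suppose it is positive. By Lemma \ref{limits}(i), $|\lambda|=1$ a.e.\ on $D$. Lebesgue's differentiation theorem then gives $\lambda=1$ a.e.\ on $B'\setminus E$.

Choose $e\in H^1(\R^d)$, independently of $x_0$, with $e\ge1$ on $E$ and $\|e\|_{H^1}^2<2\delta$. Then $\phi(1-e)^+\in V_+$ for all $0\le\phi\in C_c^\infty(B')$. Hence $B'\cap\{e<1\}\subset O_+$ up to capacity zero. For the negative sign we get $O_-$ instead.

Countably many such balls cover $(Z\cap D)\setminus E$. So $A\cap\Omega'\cap\{|v|>\delta\}$ is q.e.\ contained in $\{e\ge1\}$ and has capacity at most $2\delta$. Since $\delta$ and $\Omega'$ are arbitrary, the lemma follows.
\end{proof}

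\begin{lemma}\label{onephase}
If $|\Delta w|\le\Psi$ for some $\Psi\in H^1(\Omega)$, then $\pm v\ge0$ q.e.\ on $Z\cap O_\pm$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat $O_+$. For $\eps,K>0$ put
\[
\chi_s:=\min\{(-v_s-\eps)^+,\ \omega_+,\ (K-\Psi)^+\},\qquad p_s:=\Bigl(1-\frac{w^+}{\eps s}\Bigr)^+ .
\]
Then $\chi_s\wto\chi$ in $V$, where $\chi$ is defined in the same way with $v$. Almost everywhere on $\{\chi_sp_s>0\}$ we have $\lambda=1$, $0\le w<\eps s$, and $w_s<0$. On this set, therefore, $\eta_s=-2/s$, $\nabla p_s=-\nabla w/(\eps s)$, and $|\Delta w|\le K$. Using \eqref{etabound} we obtain
\begin{align*}
\|\chi_sp_s\|_V^2&=\int_\Omega p_s^2|\nabla\chi_s|^2+\nabla p_s\cdot\nabla(\chi_s^2p_s)\dd x
=\int_\Omega p_s^2|\nabla\chi_s|^2+\frac{\chi_s^2p_s}{\eps s}\Delta w\dd x\\
&\le\|\chi_s\|_V^2+\frac{K^2}{2\eps}\int_\Omega|\eta_s|\chi_s\dd x\le C .
\end{align*}
Also $\|\chi_sp_s\|_{L^1}\le\frac s2\int_\Omega|\eta_s|\chi_s\dd x\to0$. Thus $\chi_s(1-p_s)\wto\chi$ in $V$. These functions vanish q.e.\ on $Z$, and by (C1) and Mazur's lemma so does $\chi$. Now let $\eps\searrow0$ and $K\to\infty$.
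\end{proof}

\subsection{Differentiability of the solution operator}

\begin{theorem}\label{Tdiff}
Let $|\Delta w|\le\Psi$ for some $\Psi\in H^1(\Omega)$. Then, for every $h\in V^*$,
\[
\frac{\cT(f+sh)-\cT(f)}s\to\cT'(f;h):=PRh\quad\text{in }V\text{ as }s\searrow0 .
\]
\end{theorem}
\begin{proof}
By Lipschitz continuity and density we may assume $h\in L^\infty(\Omega)$. Let $v,\eta$ be as above. Lemmas \ref{limits}(v), \ref{twophase}, and \ref{onephase} show that $v\in\cK$. Let $\varphi\in\cK$. By Lemma \ref{limits}(iv), $\int_Z\varphi\dd\eta\le0$, with equality for $\varphi=v$. Together with Lemma \ref{limits}(iii) this gives
\[
\langle h,\varphi\rangle=\sigma(v,\varphi)_V+\langle\eta,\varphi\rangle\le b(v,\varphi),\qquad\langle h,v\rangle=b(v,v).
\]
Hence $v=PRh$, whichever sequence was chosen. By Lemma \ref{limits}(v),
\[
\limsup\sigma\|v_s\|_V^2=\langle h,v\rangle-\liminf\int_\Omega\eta_sv_s\dd x\le\sigma\|v\|_V^2 ,
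\]
so the convergence is strong.
\end{proof}

\begin{corollary}\label{ibp}
Under the same assumption, let $\varphi\in W$ vanish q.e.\ on $A$, and let $\Phi\in C_c^\infty(\Omega)^d$. Then $\Phi\cdot\nabla w\in W$ and
\[
\int\varphi\,\Phi\cdot\nabla w\dd m=-\int_\Omega\lambda\dive(\varphi\Phi)\dd x .
\]
\end{corollary}
\begin{proof}
We have $\int(\Phi\cdot\nabla w)^2\dd m\le\int|\Phi|^2\dd\nu<\infty$. So both sides are continuous linear functionals of $\varphi\in W$. By Lemma \ref{limits}(ii), (iii), they agree at $PRh$ for all $h\in L^\infty(\Omega)$, hence on $\cK$ by density. By linearity and (C5), it remains to consider $0\le\varphi\le c(\omega_0+\omega_++\omega_-)$. Such a function is the sum of $(\varphi-c\omega_-)^+\in\cK$ and $\min(\varphi,c\omega_-)\in-\cK$.
\end{proof}

We return to the evolution. For $g\in U$ and $z=\cS(g)$, a subscript $t$ marks the objects of Section \ref{sec:sets} that belong to $f=g(t)+\Delta z(t)$ and $w=\dot z(t)$. If $g$ is dominated, then $\cT_t':=\cT'(g(t)+\Delta z(t);\cdot)$ exists for a.a.\ $t$ by \eqref{major} and Theorem \ref{Tdiff}. The next step is standard, see \cite{B1,B2}.

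\begin{corollary}\label{Sdiff}
Let $g$ be dominated. Then $\cS:X\to H^1_\star(I,V)$ is directionally differentiable at $g$, and $y=\cS'(g;h)$ is the solution of
\[
\dot y=\cT_t'(h+\Delta y),\qquad y(0)=0 .
\]
The map $h\mapsto k:=h+\Delta y$ is a bijection of $X$ with Lipschitz continuous inverse.
\end{corollary}
\begin{proof}
The maps $\cT'_t$ are $1/\sigma$-Lipschitz. They are measurable in $t$, being limits of the difference quotients $Q_{s,t}$ of $\cT$ at $g(t)+\Delta z(t)$. So the equation has a unique solution $y$. The quotient $y_s=(\cS(g+sh)-z)/s$ satisfies
\[
\|\dot y_s(t)-\dot y(t)\|_V\le\sigma^{-1}\|y_s(t)-y(t)\|_V+\|Q_{s,t}(k(t))-\cT_t'(k(t))\|_V .
\]
The last term tends to zero in $L^2(I)$ by dominated convergence, and Gronwall's inequality gives $y_s\to y$. The inverse map is $h(t)=k(t)-\Delta\int_0^t\cT_\tau'(k(\tau))\dd\tau$.
\end{proof}

\section{Optimality system}\label{sec:opt}

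\subsection{The formal system and its completion}

Let $\bar g\in G$ and $\bar z=\cS(\bar g)$, and let $\lambda$ be given by \eqref{state}. To each $\xi\in X^*$ we associate $u\in H^1(I,V^*)$ and $q\in X$ through
\begin{equation}\label{adj}
\dot u=-\Delta\xi-j_1'(\bar z),\qquad u(T)=j_2'(\bar z(T)),\qquad q=u+\sigma\Delta\xi .
\end{equation}
The gradient condition is
\begin{equation}\label{grad}
(\xi,g-\bar g)_{L^2(I,H)}+(\bar g,g-\bar g)_U\ge0\qquad\forall g\in G .
\end{equation}
For $G=U$ it is the weak form of
\begin{equation}\label{bvp}
-\ddot{\bar g}+\bar g+\xi=0,\qquad\bar g(0)=0,\qquad\dot{\bar g}(T)=0 .
\end{equation}
The formal system of \cite[Section 5.1]{GW} consists of \eqref{adj}, \eqref{bvp}, and
\begin{equation}\label{formal}
\begin{gathered}
q=0\ \text{ on }\{\dot{\bar z}\ne0\},\qquad\xi=0\ \text{ on }\{|\lambda|<1\},\\
\lambda q\ge0\ \text{ and }\ \lambda\xi\ge0\ \text{ on }\{\dot{\bar z}=0,\ |\lambda|=1\}.
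\end{gathered}
\end{equation}
The interface condition can be guessed by replacing $|\cdot|$ with a smooth function $\varrho$. Then $\lambda=\varrho'(\dot z)$ and $q=\varrho''(\dot z)\xi$, and eliminating $\varrho''$ gives \eqref{interface}. This only serves as motivation. The conditions that we prove are the following.

\begin{definition}\label{conds}
Fix $t$, put $w=\dot{\bar z}(t)$, and omit $t$ from the notation.
\begin{itemize}
\item[(S)] We have $\xi\in\cK$, and $\langle q,\varphi\rangle\ge\int\xi\varphi\dd m$ for all $\varphi\in\cK$.
\item[(M)] We have $\xi\in W$, $\xi=0$ q.e.\ on $A$, and $\langle q,\varphi\rangle\ge\int\xi\varphi\dd m$ for all $\varphi$ in
\[
\cM(\xi):=\{\varphi\in W:\ \varphi=0\text{ q.e.\ on }Z\cap\{\xi=0\},\ \ \pm\varphi\ge0\text{ q.e.\ on }Z\cap O_\pm\cap\{\pm\xi>0\}\}.
\]
\item[(L)] We have $(1-|\lambda|)\xi=0$ a.e., and, for all $\phi\in C_c^\infty(\Omega)$ and $\Phi\in C_c^\infty(\Omega)^d$,
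\[
\langle q,\phi|w|\rangle=0,\qquad\langle q,\Phi\cdot\nabla w\rangle=-\int_\Omega\lambda\dive(\xi\Phi)\dd x .
\]
\end{itemize}
\end{definition}

The last equation is the meaning of \eqref{interface}. The inequality in (S) and (M) can also be written $\langle u,\varphi\rangle\ge b(\xi,\varphi)$. Condition (M) is M-stationarity in the style of \cite{Wa}. It splits the biactive set into a part where $\xi=0$, a part where $q=0$, and a part where both have the sign of $\lambda$.

\begin{lemma}\label{impl}
Let $\bar g$ be dominated. For a.a.\ $t$, (S) implies (M), and (M) implies (L) as well as
\begin{equation}\label{energy}
\langle q,\xi\rangle=\langle u,\xi\rangle-\sigma\|\xi\|_V^2\ge\int\xi^2\dd m .
\end{equation}
Moreover, (S) implies \eqref{formal} in the following sense:
\begin{itemize}
\item $\lambda\xi=|\xi|$ a.e.\ on $\{w=0\}$;
\item $\langle q,\varphi\rangle=0$ for all $\varphi\in V$ that vanish q.e.\ on $\{w=0\}$;
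\item $\langle q,\varphi\rangle\ge0$ for all $\varphi\in V$ with $\lambda\varphi=|\varphi|$ a.e.
\end{itemize}
\end{lemma}
\begin{proof}
If $\xi\in\cK$, then $\cM(\xi)\subset\cK$, so (S) implies (M). Assume (M). We have $\{|\lambda|<1\}\subset A$ up to a null set, so $(1-|\lambda|)\xi=0$. The functions $\xi$, $\pm\phi|w|$, and $\pm\Phi\cdot\nabla w$ lie in $\cM(\xi)$. Testing with them and using Corollary \ref{ibp} gives \eqref{energy} and the rest of (L).

Assume (S). The first item follows from $\xi\in\cK$. The test functions in the second item vanish q.e.\ outside $\{w\ne0\}$, and those in the third satisfy $\varphi^\pm\in V_\pm$. In both cases they vanish $m$-a.e.\ and belong to $\cK$.
\end{proof}

\subsection{Optimality system without control constraints}

Let $\bar g$ be dominated and $\xi\in X^*$. With $y$ and $k$ as in Corollary \ref{Sdiff}, integration by parts in time gives $F'(\bar g;h)=\int_I\langle u,\dot y\rangle-\langle\Delta y,\xi\rangle\dd t$. Therefore
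\begin{equation}\label{ham}
F'(\bar g;h)-\langle h,\xi\rangle=\int_I\cH_t(k(t))\dd t,\qquad\cH_t(k):=\langle u(t),\cT_t'(k)\rangle-\langle k,\xi(t)\rangle .
\end{equation}
The inequality $\cH_t\ge0$ is the abstract condition of \cite{B1}. The next lemma makes it explicit by the density argument of \cite{Mi}.

\begin{lemma}\label{Slemma}
Let $\bar g$ be dominated and $\xi\in X^*$. Then $F'(\bar g;h)\ge\langle h,\xi\rangle$ for all $h\in X$ if and only if (S) holds for a.a.\ $t$.
\end{lemma}
\begin{proof}
In \eqref{ham}, $k$ ranges over all of $X$. Take $k=1_{I'}e$, with $I'\subset I$ measurable and $e$ in a countable dense subset of $V^*$. This shows that the inequality is equivalent to $\cH_t\ge0$ on $V^*$ for a.a.\ $t$.

Fix $t$. If $\cH_t\ge0$, then
\begin{equation}\label{inW}
\langle e,\xi\rangle\le C\|Re\|_W\qquad\forall e\in V^*.
\end{equation}
By Riesz' theorem there is then $\tilde\xi\in W$ with $\langle e,\xi\rangle=b(Re,\tilde\xi)=\langle e,\tilde\xi\rangle$ for all $e$. So \eqref{inW} implies $\xi\in W$.

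Whenever $\xi\in W$, we have $\cH_t=\tilde\cH\circ R$ with the Lipschitz function
\begin{equation}\label{Htilde}
\tilde\cH(a):=\langle u,Pa\rangle-b(\xi,Pa)-b(\xi,a-Pa),\qquad a\in W .
\end{equation}
As $R$ has dense range, $\cH_t\ge0$ is then equivalent to $\tilde\cH\ge0$. Taking $a$ in the polar cone $\cK^\circ$ and in $\cK$ gives the two parts of (S). Conversely, (S) implies $\tilde\cH\ge0$, because $Pa\in\cK$ and $a-Pa\in\cK^\circ$.
\end{proof}

We can now prove the main result. It makes no assumption on $\bar g$.

\begin{theorem}\label{main}
Let $G=U$. A control $\bar g\in U$ is B-stationary if and only if there is $\xi\in L^2(I,V)$ such that \eqref{adj} and \eqref{bvp} hold and, for a.a.\ $t\in I$,
\[
\xi(t)\in\cK_t,\qquad\langle q(t),\varphi\rangle\ge\int\xi(t)\,\varphi\dd m_t\quad\forall\varphi\in\cK_t .
\]
In particular, every local minimizer satisfies this system. The multiplier is unique, $\xi\in L^\infty(I,V)$, and $\bar g\in W^{2,\infty}(I,V)$. The system implies the interface condition \eqref{interface}, the inequality \eqref{energy}, and all conditions in \eqref{formal} in the sense of Lemma \ref{impl}.
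\end{theorem}
\begin{proof}
Let $\bar g$ be B-stationary, and let $L$ be a Lipschitz constant of $F$ near $\bar g$ in $X$. Then $(\bar g,h)_U\ge-L\|h\|_X$ for all $h\in U$. Since $U$ is dense in $X$, there is a unique $\xi\in X^*$ with $(\bar g,h)_U=-\langle h,\xi\rangle$ for all $h\in U$. This is \eqref{bvp}.

So, for either implication, we may assume \eqref{bvp} with $\xi\in L^2(I,V)$. The unique solution of \eqref{bvp} in $U$ is obtained by applying a scalar Green function in time to $\xi$. Hence $\bar g\in H^2(I,V)$, and $\bar g$ is dominated by $\Psi=|\bar g|$. By Corollary \ref{Sdiff},
\[
J'(\bar g;h)=F'(\bar g;h)-\langle h,\xi\rangle\qquad\forall h\in U.
\]
The right-hand side is continuous on $X$. The equivalence now follows from density and Lemma \ref{Slemma}, and the last assertion from Lemma \ref{impl}. Finally, \eqref{energy} gives $\sigma\|\xi(t)\|_V\le\|u(t)\|_{V^*}$. So $\xi\in L^\infty(I,V)$, and $\ddot{\bar g}=\bar g+\xi\in L^\infty(I,V)$.
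\end{proof}

\begin{remark}\label{compare}
The conditions of \cite[Theorem 5.10]{GW} are \eqref{adj}, \eqref{bvp}, the equation $\langle q,\phi|\dot{\bar z}|\rangle=0$, and \eqref{energy} with right-hand side zero. Since \eqref{bvp} determines $\xi$, Theorem \ref{main} concerns the same multipliers under the same hypotheses. In particular, the convergence assumption in \cite[Section 5.5]{GW} can be dropped. As for the regularity of $u$, we have $\dot u+j_1'(\bar z)\in L^\infty(I,V^*)$. So $u\in W^{1,p}(I,V^*)$ exactly when $j_1'(\bar z)\in L^p(I,V^*)$.
\end{remark}

The interface condition is needed already for smooth controls in one dimension.

\begin{example}
Let $\Omega=(0,\pi)$ and $e(x)=\sin x+\sin2x$. The zeros $0$, $2\pi/3$, $\pi$ of $e$ are simple, and $e''(2\pi/3)\ne0$. Let $\gamma\in C^\infty(\bar I)$ be nondecreasing, with $\gamma=\sinh$ on $[0,T/2]$ and $\dot\gamma(T)=0$. For $\alpha>0$ put $\bar g=-\alpha\gamma e''$.

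Let $a$ solve $\sigma\dot a+a=\gamma$, $a(0)=0$. Then $\dot a>0$ on $(0,T]$. The function $r=\bar z-\alpha ae$ satisfies $\sigma\Delta\dot r+\Delta r=\lambda$, so $|\Delta\dot r|\le2/\sigma$. Hence $\dot{\bar z}(t)/\alpha\to\dot a(t)e$ in $C^1(\bar\Omega)$ as $\alpha\to\infty$, uniformly in $t$. For large $\alpha$ and $t\ge T/2$, the velocity thus has exactly one zero $x(t)$ in $\Omega$. It changes sign there, and $e''(x(t))\ne0$.

Set $\xi=\ddot{\bar g}-\bar g$ and $u=-\sigma\Delta\xi$, and choose
\[
j_1(z)=\langle-\dot u-\Delta\xi,z\rangle+\|z-\bar z\|_{L^2(I,V)}^2,\qquad j_2(v)=\langle u(T),v\rangle+\|v-\bar z(T)\|_V^2 .
\]
Then \eqref{adj} and \eqref{bvp} hold with $q=0$. Since $\xi=0$ for $t\le T/2$, the conditions \eqref{formal} hold a.e. However, $\xi(t)\nabla\lambda(t)=-2\xi(t,x(t))\delta_{x(t)}$ is nonzero whenever $\ddot\gamma(t)\ne\gamma(t)$. So \eqref{interface} fails, and $\bar g$ is not B-stationary.
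\end{example}

\subsection{Optimality system with control constraints}

For general $G$, a minimizer need not be dominated, so Corollary \ref{Sdiff} is not available. We penalize the constraint in the weak norm of $X$, which makes the approximate minimizers dominated. The localization by a proximal term is the usual one, as in \cite{GW,SWW}.

\begin{theorem}\label{general}
Let $G\subset U$ be closed and convex, and let $\bar g$ be a local minimizer of \eqref{P}. Then there is $\xi\in L^\infty(I,V)$ satisfying \eqref{adj}, \eqref{grad}, (L) for a.a.\ $t$, and
\[
\int_t^T\langle q,\xi\rangle\dd s\ge0\qquad\forall t\in I.
\]
\end{theorem}
\begin{proof}
Let $G'$ be the intersection of $G$ with a closed ball of $U$ around $\bar g$, chosen so that $\bar g$ minimizes $J$ on $G'$. The set $G'$ is convex and compact in $X$. The function
\[
\pi_n(g):=\|g-\bar g\|_X^2+n\operatorname{dist}_X(g,G')^2
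\]
is convex and $C^1$ on $X$. By the direct method, $J+\pi_n$ has a minimizer $g_n$ on $U$, and $J(g_n)+\pi_n(g_n)\le J(\bar g)$. So $(g_n)$ is bounded in $U$. Every weak limit point $\tilde g$ lies in $G'$ and satisfies $J(\tilde g)+\|\tilde g-\bar g\|_X^2\le J(\bar g)$, hence $\tilde g=\bar g$. Since $F(g_n)\to F(\bar g)$, we get $\limsup\|g_n\|_U\le\|\bar g\|_U$. Thus $g_n\to\bar g$ in $U$.

As in the proof of Theorem \ref{main}, the functional $(g_n,\cdot)_U$ is continuous in the norm of $X$, so $g_n\in H^2(I,V)$ is dominated. Define $\xi_n\in X^*$ by
\[
\langle h,\xi_n\rangle+(g_n,h)_U+\pi_n'(g_n)h=0\qquad\forall h\in U .
\]
Then $F'(g_n;h)\ge\langle h,\xi_n\rangle$ for all $h\in X$. By Lemmas \ref{Slemma} and \ref{impl}, the quantities $z_n,\lambda_n,u_n,q_n$ associated with $g_n,\xi_n$ satisfy (L) and \eqref{energy}. From $\sigma\|\xi_n(t)\|_V\le\|u_n(t)\|_{V^*}$, \eqref{adj}, and Gronwall's inequality, $(\xi_n)$ is bounded in $L^\infty(I,V)$. Along a subsequence, $\xi_n$ converges weakly-$*$ to some $\xi$. Then $u_n\wto u$ in $H^1(I,V^*)$ and $q_n\wto q$ in $X$, with $u,q$ given by \eqref{adj}.

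For $g\in G'$, convexity of the squared distance gives $\pi_n'(g_n)(g-g_n)\le2(g_n-\bar g,g-g_n)_X\to0$. Hence \eqref{grad} holds for $g\in G'$, and by convexity for $g\in G$.

Put $f_n=g_n+\Delta z_n$ and $f=\bar g+\Delta\bar z$. Lemma \ref{kato} gives, for a.a.\ $t$,
\[
\sigma\|\Delta(\dot z_n-\dot{\bar z})\|_{L^1(\Omega)}\le2\|f_n-f\|_{L^1(\Omega)}\le2\|g_n-\bar g\|_{L^1(\Omega)}+2\|\Delta(z_n-\bar z)\|_{L^1(\Omega)} .
\]
By Gronwall's inequality, $f_n\to f$ in $L^1(I\times\Omega)$. So $\lambda_n\to\lambda$ in $L^1(I\times\Omega)$, and by boundedness in $L^2(I\times\Omega)$. Then \eqref{state} and \eqref{duhamel} give $\Delta\dot z_n\to\Delta\dot{\bar z}$ in $L^2(I,H)$. By interior regularity, $\phi|\dot z_n|$ and $\Phi\cdot\nabla\dot z_n$ converge strongly in $L^2(I,V)$. We can therefore pass to the limit in (L), integrated over any measurable subset of $I$. Using countably many test functions, we obtain (L) for a.a.\ $t$.

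Finally, \eqref{adj} yields
\[
0\le\int_t^T\langle q_n,\xi_n\rangle\dd s=\tfrac12\|u_n(T)\|_{V^*}^2-\tfrac12\|u_n(t)\|_{V^*}^2+\int_t^T(u_n,j_1'(z_n))_{V^*}-\sigma\|\xi_n\|_V^2\dd s .
\]
The same identity holds for $u,\xi,q$. Since $u_n(T)$ and $j_1'(z_n)$ converge strongly, the last assertion follows from weak lower semicontinuity of the norms.
\end{proof}

\begin{remark}\label{examples}
Local minimizers are dominated for the usual choices of $G$. This is clear for box constraints with bounds in $L^\infty(I\times\Omega)$, and for controls $\sum_{i=1}^n c_i(t)e_i(x)$ with $e_i\in L^\infty(\Omega)+H^1(\Omega)$. Suppose that $G$ consists of all controls vanishing outside $I\times\Omega_c$, with $\Omega_c$ measurable. Then Theorem \ref{general} gives \eqref{bvp} with $1_{\Omega_c}\xi$ in place of $\xi$. So $\bar g=1_{\Omega_c}\tilde g$ with $\tilde g\in H^2(I,V)$, and $\bar g$ is dominated.
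\end{remark}

\subsection{Additional complementarity conditions under control constraints}

For dominated controls we now strengthen (L) to (M). Finite-dimensional and Lebesgue space arguments obtain M-stationary multipliers as convex combinations of multipliers for different branches \cite{Ha,HW}. We also work inside a convex set of multipliers. Since $u$ does not depend compactly on $\xi$, we need approximations that converge in norm.

Recall that $\xi\in X^*$ is a proximal subgradient of $p:X\to\R$ at $h_0$ if
\[
p(h)\ge p(h_0)+\langle h-h_0,\xi\rangle-C\|h-h_0\|_X^2
\]
for some $C$ and all $h$ near $h_0$. We use Ekeland's variational principle and two further facts about Hilbert spaces.
\begin{itemize}
\item A nonempty weakly compact convex set is the closed convex hull of its strongly exposed points \cite{Li}.
\item Let $p$ be Lipschitz, and let $h_0$ be a local minimizer of $p-\langle\cdot,\xi\rangle+\eps\|\cdot-h_0\|$, where $\eps>0$. Then $p$ has, at some point, a proximal subgradient within distance $2\eps$ of $\xi$. This is a case of the fuzzy sum rule \cite[Theorem 1.8.3]{CLSW}.
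\end{itemize}
The minimal sets in the next proof are related to the minimal convexificators of \cite{JL}.

\begin{lemma}\label{abstract}
Let $p:X\to\R$ be Lipschitz and positively homogeneous, and let $\Pi$ be the norm closure of the set of all its proximal subgradients. Let $\Xi_0\subset X^*$ be nonempty, convex, and weakly compact, with
\begin{equation}\label{minor}
p(h)\ge\min_{\xi\in\Xi_0}\langle h,\xi\rangle\qquad\forall h\in X .
\end{equation}
Then $\Xi_0\cap\Pi\ne\emptyset$, and $p(h)\ge\inf_{\xi\in\Xi_0\cap\Pi}\langle h,\xi\rangle$ for all $h\in X$.
\end{lemma}
\begin{proof}
By weak compactness, the properties required of $\Xi_0$ pass to intersections of chains. Zorn's lemma gives a minimal subset $\Xi$ with these properties. It suffices to show that every strongly exposed point $\xi_*$ of $\Xi$ lies in $\Pi$. If $\Xi=\{\xi_*\}$, then $\xi_*$ is a proximal subgradient at $0$.

Otherwise let $D=\operatorname{diam}\Xi$ and $0<\eps<1$. Cutting off a thin open slice, we get a nonempty closed convex set $\Xi'\subset\Xi$ with $\xi_*\in\Xi\setminus\Xi'\subset B_\eps(\xi_*)$. Let $\ell(h)$ and $\ell'(h)$ be the minima of $\langle h,\cdot\rangle$ over $\Xi$ and $\Xi'$. The set $(1-\eps)\Xi+\eps\Xi'$ does not contain $\xi_*$, so by minimality it violates \eqref{minor}. Thus the positively homogeneous function
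\[
\psi:=p-(1-\eps)\ell-\eps\ell'=(p-\ell)-\eps(\ell'-\ell)
\]
takes a negative value. Also $\psi\ge-\eps D\|\cdot\|$. Hence $\psi+\|\cdot\|^2$ has a finite negative infimum. Ekeland's principle gives $h_0$ with $\psi(h_0)+\|h_0\|^2<0$ that minimizes $\psi+\|\cdot\|^2+\eps\|\cdot-h_0\|$. In particular $\|h_0\|<\eps D$.

On a small ball around $h_0$ we have $\psi<0$, hence $\ell<\ell'$. There the minimum defining $\ell$ is attained in $B_\eps(\xi_*)$. So on this ball the functions $\ell-\langle\cdot,\xi_*\rangle$, $\ell'-\langle\cdot,\xi_*\rangle$, and $\|\cdot\|^2$ have Lipschitz constants $\eps$, $D$, and $2\eps D$. It follows that $h_0$ is a local minimizer of
\[
p-\langle\cdot,\xi_*\rangle+(2+3D)\eps\|\cdot-h_0\|.
\]
Since $\eps$ is arbitrary, the fuzzy sum rule gives $\xi_*\in\Pi$.
\end{proof}

\begin{lemma}\label{Mlemma}
Let $\bar g$ be dominated and $p=F'(\bar g;\cdot)$. Then every $\xi\in\Pi$ satisfies (M) for a.a.\ $t$.
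\end{lemma}
\begin{proof}
We first reduce the set of test functions at a fixed time. Let $\xi\in W$ vanish q.e.\ on $A$. If $\varphi\in\cM(\xi)$, then also $\varphi^+,-\varphi^-\in\cM(\xi)$. We treat nonnegative test functions, and nonpositive ones are handled by exchanging all signs. Put
\[
\omega(\xi):=\omega_0+\xi^++\min(\omega_+,\xi^-).
\]
A nonnegative $\varphi\in W$ lies in $\cM(\xi)$ if and only if it vanishes q.e.\ on $\{\omega(\xi)=0\}$. By (C5) it therefore suffices to show
\begin{equation}\label{Mred}
\langle u,\varphi\rangle\ge b(\xi,\varphi)\qquad\text{for all }\varphi\in W\text{ with }0\le\varphi\le c\,\omega(\xi)\text{ for some }c>0 .
\end{equation}

\emph{Step 1: localization in time.} Let $\xi$ be a proximal subgradient of $p$ at $h_0$, and let $k_0$ correspond to $h_0$ as in Corollary \ref{Sdiff}. Let $e\in V^*$, and let $I'\subset I$ be measurable. By \eqref{ham} and the Lipschitz continuity of $k\mapsto h$,
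\[
\int_{I'}j\bigl(\cH_t(k_0(t)+e/j)-\cH_t(k_0(t))\bigr)\dd t\ge-C/j\qquad\text{for large }j\in\mathbb N .
\]
The integrands have a common integrable bound. By Fatou's lemma, separability of $V^*$, and Lipschitz continuity of $\cH_t$, we get for a.a.\ $t$
\begin{equation}\label{dini}
\limsup_{j\to\infty}j\bigl(\cH_t(k_0(t)+e/j)-\cH_t(k_0(t))\bigr)\ge0\qquad\forall e\in V^*.
\end{equation}
Fix such a $t$. Then \eqref{inW} holds, so $\xi\in W$. Since $R$ has dense range, the analogue of \eqref{dini} holds for the function $\tilde\cH$ from \eqref{Htilde} at $a:=Rk_0(t)$, in all directions of $W$.

\emph{Step 2: proximal subgradients satisfy (M).} Write $a=v+\zeta$ with $v=Pa$, so that $\zeta\in\cK^\circ$ and $b(v,\zeta)=0$. Let $Z_0:=Z\cap\{v=0\}$ and
\[
\cC:=\{\varphi\in W:\ \varphi\le0\text{ q.e.\ on }Z_0\setminus O_+,\quad\varphi\ge0\text{ q.e.\ on }Z_0\setminus O_-\}.
\]
By (C5), each nonnegative $\varphi\in\cC$ is the limit in $W$ of functions
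\begin{equation}\label{radial}
0\le\varphi_i\le\min\{\varphi,\ c_i(\omega_0+\omega_++v^-)\},\qquad\text{and these satisfy}\quad\varphi_i+c_iv\in\cK .
\end{equation}
Together with the symmetric statement, this shows that $\cC$ is the closure of $\cK+\R v$. In particular, $b(\zeta,\cdot)\le0$ on $\cC$.

If $\zeta'\in\cK^\circ\cap v^\perp$ or $\zeta'=-\zeta$, then $P(a+\zeta'/j)=v$. So \eqref{dini} gives $b(\xi,\zeta')\le0$. By the bipolar theorem, $\xi\in\cC$, and also $b(\xi,\zeta)=0$. Since $A\subset Z_0$, we get $\xi=0$ q.e.\ on $A$.

Let $\varphi$ be as in \eqref{Mred}. On $Z_0$ we have $\omega(\xi)=\xi^+$, so $\varphi\in\cC$. Take $\varphi_i$ as in \eqref{radial}. Then $0\le\varphi_i\le c\xi^+$ on $Z_0$, so both $\varphi_i$ and $c\xi-\varphi_i$ lie in $\cC$. As $b(\zeta,\xi)=0$, this forces $b(\zeta,\varphi_i)=0$. Hence $P(a+\varphi_i/j)=v+\varphi_i/j$ for $j\ge c_i$. Now \eqref{dini} gives $\langle u,\varphi_i\rangle\ge b(\xi,\varphi_i)$, and \eqref{Mred} follows.

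\emph{Step 3: norm limits.} Let $\xi_n\to\xi$ in $X^*$, where each $\xi_n$ satisfies (M) for a.a.\ $t$. Along a subsequence, $\xi_n(t)\to\xi(t)$ in $V$ and $u_n(t)\to u(t)$ in $V^*$ for a.a.\ $t$. Fix such a $t$. By \eqref{energy}, $(\xi_n)$ is bounded in $W$. So $\xi_n\wto\xi$ in $W$, and $\xi=0$ q.e.\ on $A$.

For $\varphi$ as in \eqref{Mred}, the functions $\varphi_n:=\min(\varphi,c\,\omega(\xi_n))$ lie in $\cM(\xi_n)$. They converge to $\varphi$ in $V$, and in $W$ by dominated convergence. Passing to the limit in $\langle u_n,\varphi_n\rangle\ge b(\xi_n,\varphi_n)$ proves \eqref{Mred}.
\end{proof}

\begin{theorem}\label{Mthm}
Let $G\subset U$ be closed and convex, and let $\bar g\in G$ be dominated. Let $\Lambda$ be the set of all $\xi\in L^\infty(I,V)$ that satisfy \eqref{adj}, \eqref{grad}, and (M) for a.a.\ $t$. Then $\bar g$ is B-stationary if and only if
\begin{equation}\label{Mchar}
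\Lambda\ne\emptyset\qquad\text{and}\qquad F'(\bar g;h)\ge\inf_{\xi\in\Lambda}\langle h,\xi\rangle\quad\forall h\in X .
\end{equation}
If \eqref{Mchar} holds and $\Lambda$ is a singleton, then its element satisfies (S) for a.a.\ $t$.
\end{theorem}
\begin{proof}
Let $p=F'(\bar g;\cdot)$, with Lipschitz constant $L$, and let $G_0:=\R_+(G-\bar g)$. B-stationarity means that $p(h)+(\bar g,h)_U\ge0$ for all $h\in G_0$. This follows from \eqref{Mchar} and \eqref{grad}.

Conversely, let $\bar g$ be B-stationary, and define
\[
\pi(h):=\inf_{h'\in G_0}\bigl\{(\bar g,h')_U+L\|h-h'\|_X\bigr\},\qquad h\in X.
\]
This function is sublinear, and $-p\le\pi\le L\|\cdot\|_X$. Let $\Xi_0$ be the set of all $\xi\in X^*$ with $-\langle\cdot,\xi\rangle\le\pi$. It is convex and weakly compact. Its elements satisfy \eqref{grad}, because $\pi\le(\bar g,\cdot)_U$ on $G_0$. By the Hahn--Banach theorem, $\Xi_0\ne\emptyset$ and
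\[
\min_{\xi\in\Xi_0}\langle h,\xi\rangle=-\pi(h)\le p(h)\qquad\forall h\in X.
\]
By Lemma \ref{Mlemma}, the elements of $\Xi_0\cap\Pi$ satisfy (M), and by \eqref{energy} they lie in $L^\infty(I,V)$. So $\Xi_0\cap\Pi\subset\Lambda$, and Lemma \ref{abstract} yields \eqref{Mchar}. The last assertion follows from Lemma \ref{Slemma}.
\end{proof}

In particular, for all constraints in Remark \ref{examples}, every local minimizer has a multiplier that satisfies (M), (L), and \eqref{energy}.

\section{Conclusion and outlook}

For the problem of \cite{GW}, all formally derived complementarity conditions are necessary, where those for the distribution $q$ are understood by testing. Completed by the interface term and formulated quasi-everywhere, they characterize B-stationarity. Under convex control constraints the interface condition persists, and dominated minimizers are M-stationary.

Two questions are not settled here. For constrained minimizers that are not dominated, we obtain the sign of $\langle q,\xi\rangle$ only after integration in time, and we do not prove (M). Our arguments also need $\sigma>0$, so they do not characterize B-stationarity for the rate-independent problem of \cite{SWW}.

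\end{document}
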